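# A Short Proof of the Convergence of SAPipe

Claude

*Autonomous unpublished manuscript*

## Abstract

SAPipe (Chen et al., NeurIPS 2022) hides communication in data-parallel training by applying part of each gradient one step late. Its main theoretical result is an error bound for this pipeline, together with the statement that the pipeline and its four compensated variants converge at the rate of SGD. The original analysis uses five separate proofs, two of them through Taylor expansions. We write the five algorithms as one recursion and derive the main result from one inequality, with the same constants and step sizes and fewer assumptions. We then observe that the Hessian assumption behind delay compensation already bounds both the gradient and the Hessian. This replaces the Taylor expansions by the triangle inequality and improves the bound for delay compensation. The three refined bounds for weight prediction are false as printed. We give counterexamples and prove corrected versions.

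## 1 Introduction

Data-parallel training can spend much of its time waiting for gradients to be synchronized. PipeSGD [2] removes the wait by applying every gradient one iteration late. SAPipe [1] delays only a fraction of the coordinates. It can also correct for the delay, using delay compensation (DC) or one of three forms of weight prediction (WP).

We write S2–S6 for Theorems 2–6 of [1]. The main result of that paper consists of S2, the error bound for partial staleness, and its Corollary 1, the SGD rate for all five variants. Chen et al. reach the corollary through S3–S6, which estimate how accurately each form of compensation reproduces a fresh gradient. Those estimates take up most of their analysis.

Our proof uses the size of the compensation and makes no use of its accuracy as a Taylor approximation. This is enough for the rate. It is also enough for the bounds that involve the Hessian approximation error.

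Our contributions are the following:

- We express all five variants as one recursion (§ 3).
- We prove S2 and Corollary 1 of [1] in full. The corollary needs no assumption on Hessians, gradient diversity or random staleness (§ 4).
- We prove S3 with a smaller constant and two fewer terms, and we prove corrected forms of S4–S6 (§ 4).
- We refute S4–S6 as printed, and state where our corrections fall short of the printed formulas (§ 5).

## 2 Background

**Preliminaries.** There are $n$ workers. They minimize $F=\frac1n\sum_i F_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_{z\sim\mathcal D_i}f(x;z)$, with a constant step size $\eta$. In iteration $t$, worker $i$ draws a fresh sample $z_{i,t}$ and computes $g_{i,t}=\nabla f(y_{i,t};z_{i,t})$ at a query point $y_{i,t}$. The average over workers is $g_t$.

**Staleness pipeline.** Let $P_t$ project onto the coordinates of $g_t$ that arrive late, and let $Q_t=I-P_t$. The part $Q_tg_t$ is applied in iteration $t$, and $P_tg_t$ in iteration $t+1$. We write $x_t$ for the model once the first $t$ gradients have been applied in full. SGD is the case $P_t=0$, and PipeSGD is the case $P_t=I$.

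**Staleness compensation.** Compensation acts only on the late coordinates. DC [3] adds to a late gradient $u$ the correction

$$C_t(u)=\lambda\,uu^\top(x_{t-1}-x_{t-2}),\qquad \lambda\ge0 .$$

WP chooses the next query point using a guess $\tilde g_{i,t}$ of the gradient still in transit.

## 3 Proof Design

### 3.1 One Recursion

Starting from $y_{i,1}=x_0$, every variant has the form

$$x_t=x_{t-1}-\eta\,(g_t+P_tc_t),\qquad y_{i,t+1}=x_{t-1}-\eta\,(Q_tg_t+P_t\tilde g_{i,t}).\tag{1}$$

With $w_{i,t}=\frac1n\sum_{j\ne i}g_{j,t}$, the choices are as follows.

| Variant | Correction $c_t$ | Guess $\tilde g_{i,t}$ |
|---|---|---|
| Vanilla | $0$ | $0$ |
| DC | $C_t(g_t)$ | $0$ |
| WP-1 | $0$ | $g_{i,t}$ |
| WP-2 | $0$ | $g_{t-1}$ |
| WP-3 | $0$ | $w_{i,t-1}+C_t(w_{i,t-1})+g_{i,t}/n$ |

Subtracting the two equations in (1) gives

$$y_{i,t+1}-x_t=\eta P_te_{i,t},\qquad e_{i,t}:=g_t+c_t-\tilde g_{i,t}.\tag{2}$$

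The main result will follow from bounds on the sizes of $e$ and $c$.

### 3.2 Conventions

We set $x_{-1}=x_0$ and $g_{i,0}=g_{i,1}$. The first guess in WP-2 and WP-3 is then exact, as the proof of S5 supposes.

Chen et al. do not write out a recursion for partial staleness. Their proofs take the noise in each update to be centered given the earlier iterates, which is true for the indexing in (1). For $P_t=I$, recursion (1) is their pseudocode without its idle first iteration. Appendix B treats that iteration and other readings of the model.

## 4 Theoretical Results

### 4.1 Assumptions

The numbering follows [1].

**Assumption 1.** Each $\nabla f(\cdot;z)$ is $L$-Lipschitz.

**Assumption 2.** Given the past, the gradients $g_{1,t},\dots,g_{n,t}$ are independent, with means $\nabla F_i(y_{i,t})$ and variances at most $V_1$. Also $\|g_{i,t}\|^2\le V_2$.

**Assumption 3.** For some $\rho\ge1/n$ and all $x$, $\sum_i\|\nabla F_i(x)\|^2\le\rho\,\|\sum_i\nabla F_i(x)\|^2$.

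**Assumption 4.** Each $f=f(\cdot;z)$ is twice differentiable, and $\|\nabla f(x)\nabla f(x)^\top-\nabla^2f(x)\|_2\le\Delta$ for all $x\in\mathbb R^d$.

**Assumption 5.** Each coordinate of $g_t$ is late with probability $\kappa$, independently of the samples and of all other such choices.

**Assumption 6.** $F$ has a minimizer $x_*$. We put $R_0=F(x_0)-F(x_*)$.

In [1], Assumption 4 also bounds a Taylor remainder using a constant $M$. We do not need that part.

### 4.2 Convergence Analysis

Put $Var_0=L\eta V_1/n$ and $K=(1-\lambda)^2L^2+\lambda^2\Delta^2$. We say that a variant *has error* $Err$ if

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_{t-1})\|^2\le\frac{2R_0}{\eta T}+\kappa\,Err+Var_0 .\tag{3}$$

All theorems assume Assumptions 1, 2, 5 and 6, and $\eta\le1/L$. For DC they also assume $\lambda\eta V_2\le1-1/\sqrt2$, as S3 does. The proofs are in Appendix A.

**Theorem 1 (main bound).** *Vanilla SAPipe and WP-1 have error $L^2\eta^2V_2$. WP-2 has error $4L^2\eta^2V_2$, and WP-3 has error $(2+\lambda\eta V_2)^2L^2\eta^2V_2$. DC has error*

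$$2\eta^2V_2\Big[(L+\lambda V_2)^2+L\lambda\sqrt{2V_1V_2/n}\Big].$$

*For any deterministic choice of late coordinates, the same bounds hold with $\kappa$ replaced by $1$.*

**Remark 1.** The vanilla case is S2. The last sentence **covers a fixed set of stale layers**, which is what the SAPipe system uses.

**Theorem 2.** *Under Assumption 4, DC has error $22\eta^2V_2K+Var_0$.*

**Remark 2.** In this notation, S3 gives the error $32\eta^2V_2K+128\eta^4M^2V_2^2+16\eta^3\lambda^2LV_2^3+Var_0$. So **Theorem 2 implies S3**.

**Theorem 3.** *Under Assumption 3, let $\gamma=n\rho-1$.*

*(a) If $\gamma\le1$ and $\eta\le1/(3L)$, then WP-1 has error $\frac43L^2\eta^2V_1$.*

*(b) If $\|\nabla F\|^2\le V'$ everywhere and $\eta<1/L$, then WP-1 has error $L^2\eta^2\big[V_1+\gamma V'/(1-L^2\eta^2)\big]$.*

**Remark 3.** S4 states the error $L^2\eta^2[\gamma(V_2-V_1)+2V_1]$, but with $\rho/n-1$ in place of $\gamma$. Its proof takes $\|\nabla F\|^2\le V_2-V_1$. For $V_1\le V_2$, **the formula with the correct $\gamma$ holds when $\eta\le1/(3L)$**. This follows from (a) if $\gamma\le1$, and from Theorem 1 if $\gamma\ge1$.

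**Theorem 4.** *If $2L^2\eta^2<1$, then WP-2 has error*

$$\frac{L^2\eta^2}{1-2L^2\eta^2}\left[\frac{2(1+L\eta)V_1}{n}+2L^2\eta^2V_2\right].$$

**Remark 4.** S5 has $2V_1$ as the first term in the bracket. For $n\ge2$, **Theorem 4 therefore implies S5 whenever the denominator is positive**. The proof in [1] uses $\eta\le1/(2L)$.

**Theorem 5.** *Under Assumption 4, WP-3 has error $L^2\eta^2[8V_1/n+A\eta^2V_2K]$ with $A=120$. If $\eta\le1/(20L)$, one can take $A=2$.*

**Remark 5.** S6 states this bound with $A=2$ and an additional term $4\eta^4M^2V_2^2$ in the bracket.

**Corollary 1.** *Fix $\lambda$, and take $\eta\propto\min(1/\sqrt T,1/L)$ subject to the standing step-size conditions. Under Assumptions 1, 2 and 6, with late coordinates chosen deterministically or as in Assumption 5, all five variants satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_{t-1})\|^2\le\mathcal O\Big(\frac1{\sqrt T}\Big)+\mathcal O\Big(\frac{V_1}{n\sqrt T}\Big).$$

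## 5 Evaluation

### 5.1 Comparison of the Proofs

| | Chen et al. [1] | This paper |
|---|---|---|
| Route to Corollary 1 | A lemma and five bias–variance analyses | A lemma and bounds on two norms |
| Assumptions for Corollary 1 | 1–6 | 1, 2, 6 |
| DC and WP-3 | Taylor expansion, remainder and Hessian error | Lemma 2 and the triangle inequality |
| Factor $\kappa$ | Inserted after analyzing full staleness | Derived from (2) |

For vanilla SAPipe alone, both proofs are the standard descent argument. The saving is in the four compensated variants.

### 5.2 Counterexamples

Take $d=\kappa=1$, $n\ge2$, and $f(x;z)=\log\cosh x$ on every worker. Then $f'=\tanh$, $(f')^2-f''=2\tanh^2-1$ and $|f'''|\le2$. The assumptions of [1] hold with $L=\Delta=M=V_2=1$, $V_1=0$ and $\rho=1/n$.

**S4.** The printed error is $\eta^2(n^{-2}-1)<0$. The right side of (3) is therefore negative for large $T$.

**S5.** At the permitted step size $\eta=1$, the printed error is $-2$, with the same consequence.

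**S6.** Algorithm 3 of [1] makes no update in its first iteration. Take $T=2$, $\eta=2/3$, $\lambda=1/2$ and $x_0=\varepsilon=0.1$. All gradients are computed in $[0,\varepsilon]$, so Assumption 2 holds with $V_2=\varepsilon^2$. The left side of S6 is $\tanh^2\varepsilon>0.0099$. Since $R_0\le\varepsilon^2/2$, the right side is at most

$$\Big(\frac34+\frac{16}{81}\Big)\varepsilon^2+\frac{256}{729}\varepsilon^4<0.0096 .$$

### 5.3 Limitations

The last counterexample depends on the idle iteration. Without that iteration, we recover the constant of S6 only for $\eta\le1/(20L)$. The proof in [1] does not settle the remaining range. It replaces predicted weights by true iterates, and it drops a factor of 2 when splitting its term ②.

We also leave open the corrected formula of S4 when $\gamma<1$ and $\eta>1/(3L)$, and the exact variance constant of S5 for a single worker. None of these gaps affects S2, S3 or Corollary 1.

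## 6 Related Work

**Stale and biased gradients.** Lemma 1 adapts the standard descent inequality for biased SGD, found in Ajalloeian and Stich [4] and in Lemma 1 of [1]. Following the fully updated model, and treating query points as perturbations of it, is the method of Mania et al. [5]. The closest framework is elastic consistency [6], which assumes a bound of the kind that (2) supplies. That paper also studies a scheduler resembling WP-1, but it does not treat corrections such as $c_t$. Ilin and Richtárik [7] give a similar bound for uncompensated stale blocks. Absorbing staleness error into the negative term of the descent inequality appears in [8, 9].

**Staleness mitigation.** DC and its motivation by Taylor expansion are due to Zheng et al. [3]. The self-bounding inequality for WP-2 is the idea of Chen et al.; we add a correlation term caused by partial staleness. Recent work proposes other remedies for one-step delay [10, 11]. The argument in Lemma 2 is the classical comparison for Riccati inequalities, used for example by Green [12]. We know of no earlier application of it to delay compensation.

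## 7 Conclusion

One inequality and bounds on two norms give the convergence of all five SAPipe variants. The bounds involving $\Delta$ need no Taylor expansion, because Assumption 4 forces the gradient and the curvature to be small whenever $\Delta$ is small.

# Appendix

## A Proofs

For an array of random vectors, define the norm

$$\|u\|_T^2=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbb E\|u_{i,t}\|^2 .$$

A sequence $u_t$ is treated as constant in $i$. Averaging over workers does not increase this norm. Neither does delaying by one step and padding with zero. If $u_{i,t}$ and $u'_{i,t}$ are determined before $P_t$ is drawn, Assumption 5 gives

$$\|Pu+Qu'\|_T^2=\kappa\|u\|_T^2+(1-\kappa)\|u'\|_T^2.\tag{4}$$

We use the following notation:

- $h_t=\nabla F(x_{t-1})$, so the left side of (3) is $\|h\|_T^2$.
- $m_t=\frac1n\sum_i\nabla F_i(y_{i,t})$ and $v_t=m_t+P_tc_t$.
- $\xi_{i,t}=g_{i,t}-\nabla F_i(y_{i,t})$, with average $\xi_t$. The $\xi_{i,t}$ are centered given the past and pairwise orthogonal in expectation, so $\mathbb E\|\xi_t\|^2\le\sigma^2:=V_1/n$.
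- $\alpha=\eta\ell\le1$ and $\beta=\lambda\eta W$. Here $\ell\le L$ is a Lipschitz constant of all $\nabla f(\cdot;z)$, and $W\le V_2$ bounds all $\|g_{i,t}\|^2$. We take $\ell=L$ and $W=V_2$ except in Theorems 2 and 5.

### A.1 The Main Result

**Lemma 1.** *Recursion (1) satisfies*

$$\|h\|_T^2+(1-\alpha)\|v\|_T^2\le\frac{2R_0}{\eta T}+\alpha\sigma^2+\|v-h\|_T^2+2\kappa\alpha\sigma\|c\|_T,\tag{5}$$

*where $\|v-h\|_T\le\sqrt\kappa\,(\alpha\|e\|_T+\|c\|_T)$. In particular, it has error*

$$(\alpha\|e\|_T+\|c\|_T)^2+2\alpha\sigma\|c\|_T.\tag{6}$$

*Proof.* The update is $x_t-x_{t-1}=-\eta(v_t+\xi_t)$, and $\mathbb E\langle h_t,\xi_t\rangle=0$. By smoothness,

$$\begin{aligned}\tfrac2\eta\,\mathbb E[F(x_t)-F(x_{t-1})]&\le\mathbb E\big[-2\langle h_t,v_t\rangle+\alpha\|v_t+\xi_t\|^2\big]\\&=\mathbb E\big[\|v_t-h_t\|^2-\|h_t\|^2-(1-\alpha)\|v_t\|^2+\alpha\|\xi_t\|^2+2\alpha\langle v_t,\xi_t\rangle\big].\end{aligned}$$

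Here $\mathbb E\langle v_t,\xi_t\rangle=\mathbb E\langle P_tc_t,\xi_t\rangle=\kappa\,\mathbb E\langle c_t,\xi_t\rangle$. Averaging over $t$ and applying Cauchy–Schwarz gives (5).

The difference $m_t-h_t$ is the worker average of $\delta_{i,t}=\nabla F_i(y_{i,t})-\nabla F_i(x_{t-1})$. By (2) and (4),

$$\|\delta\|_T\le\sqrt\kappa\,\alpha\|e\|_T.\tag{7}$$

Adding $\|Pc\|_T=\sqrt\kappa\,\|c\|_T$ gives the bound on $\|v-h\|_T$. ∎

**Proof of Theorem 1.** Substitute the following bounds into (6).

- *Vanilla.* $\|e\|_T^2=\|g\|_T^2\le V_2$.
- *WP-1.* $\frac1n\sum_i\|g_t-g_{i,t}\|^2\le\frac1n\sum_i\|g_{i,t}\|^2\le V_2$.
- *WP-2.* $\|g_t-g_{t-1}\|\le2\sqrt{V_2}$.
- *WP-3.* $\|C_t(w_{i,t-1})\|\le\beta\sqrt{V_2}$. Hence $\|\tilde g_{i,t}\|\le(1+\beta)\sqrt{V_2}$ and $\|e_{i,t}\|\le(2+\beta)\sqrt{V_2}$.
- *DC.* Suppose $\|x_{t-1}-x_{t-2}\|\le\eta\sqrt{2V_2}$, as holds for $t=1$. Then $\|c_t\|\le\beta\sqrt{2V_2}\le(\sqrt2-1)\sqrt{V_2}$. So $\|g_t\|+\|c_t\|\le\sqrt{2V_2}$, which continues the induction. Thus $\|e\|_T\le\sqrt{2V_2}$ and $\|c\|_T\le\beta\sqrt{2V_2}$.

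For deterministic $P_t$, use $\|P_tu\|\le\|u\|$ wherever Lemma 1 used Assumption 5. ∎

**Proof of Corollary 1.** Every error in Theorem 1 is $\mathcal O(\eta^2)=\mathcal O(1/T)$. The other two terms of (3) are $\mathcal O(1/\sqrt T)$ and $\mathcal O(V_1/(n\sqrt T))$. ∎

This completes the proof of the main result. The rest of this appendix proves the refined bounds.

### A.2 Delay Compensation

**Lemma 2.** *Under Assumptions 1 and 4, $\|\nabla f\|^2\le\Delta$ and $\|\nabla^2f\|_2\le2\Delta$ everywhere.*

*Proof.* Fix $x$ and a unit vector $u$, and let $p(s)=\langle\nabla f(x+su),u\rangle$. The assumptions give $p^2-\Delta\le p'\le L$, so $p$ is bounded.

Suppose $p(0)>\sqrt\Delta$. Wherever $p\ge p(0)$, we have $p'\ge p(0)^2-\Delta>0$. So $p$ never falls below $p(0)$ for $s\ge0$, and it grows at least linearly. This contradicts boundedness.

Hence $\|\nabla f\|^2\le\Delta$, and $\|\nabla^2f\|_2\le\|\nabla f\|^2+\Delta\le2\Delta$. ∎

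Under Assumption 4 we may therefore take $\ell=\min(L,2\Delta)$ and $W=\min(V_2,\Delta)$. Then $\ell=(1-\lambda)\ell+\lambda\ell\le|1-\lambda|L+2\lambda\Delta$. It follows that

$$\beta^2\le\eta^2K,\qquad(\alpha+\beta)^2\le\eta^2\big(|1-\lambda|L+3\lambda\Delta\big)^2\le10\eta^2K.\tag{8}$$

**Proof of Theorem 2.** Use the DC bounds from Theorem 1 and $2\alpha\sigma\|c\|_T\le\alpha\sigma^2+\|c\|_T^2$. By (8), the error (6) is at most

$$2V_2(\alpha+\beta)^2+2V_2\beta^2+\alpha\sigma^2\le22\eta^2V_2K+Var_0.\qquad∎$$

### A.3 Weight Prediction

Here $c=0$ and $v=m$.

**Proof of Theorem 3.** Assumption 3 gives $\frac1n\sum_i\|\nabla F_i-\nabla F\|^2\le\gamma\|\nabla F\|^2$. Put $\theta=\kappa\alpha^2<1$, $b=m-h$ and $r=\|\delta-b\|_T$. We have

$$-e_{i,t}=(\xi_{i,t}-\xi_t)+(\nabla F_i(x_{t-1})-h_t)+(\delta_{i,t}-b_t).$$

The first array is orthogonal to the other two and has squared norm at most $V_1$. Since $b$ is the worker average of $\delta$, inequality (7) and Young's inequality give

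$$\|b\|_T^2+r^2=\|\delta\|_T^2\le\theta V_1+\theta\big(\sqrt\gamma\,\|h\|_T+r\big)^2\le\theta V_1+\frac{\theta\gamma}{1-\theta}\|h\|_T^2+r^2 .$$

Cancel $r^2$. Part (b) now follows from (5).

In case (a), $\theta\gamma/(1-\theta)\le1/8$. Using $\|h\|_T^2\le2\|m\|_T^2+2\|b\|_T^2$, we get $\|b\|_T^2\le\frac43\theta V_1+\frac13\|m\|_T^2$. The left side of (5) absorbs the last term. ∎

The last two proofs share one estimate. Let $s_{i,t}=\nabla F_i(y_{i,t})-\nabla F_i(y_{i,t-1})$, with $s_{i,1}=0$. By (1) and (2),

$$y_{i,t+1}-y_{i,t}=-\eta(Q_tg_t+P_t\tilde g_{i,t})-\eta P_{t-1}e_{i,t-1},$$

where the last term is absent for $t=1$. Hence, by (4),

$$\|s\|_T\le\alpha\big(\max\{\|g\|_T,\|\tilde g\|_T\}+\|e\|_T\big).\tag{9}$$

**Proof of Theorem 4.** All workers share one query point $y_t$. We have $e_1=0$, and $e_t=(m_t-m_{t-1})+\xi_t-\xi_{t-1}$ for $t\ge2$. The only cross term in $\mathbb E\|e_t\|^2$ that can be nonzero is $-2\mathbb E\langle m_t,\xi_{t-1}\rangle$.

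Replace $g_{t-1}$ by $m_{t-1}$ in the formula for $y_t$, and call the result $y'_t$. Then $\|y_t-y_t'\|\le\eta\|\xi_{t-1}\|$ and $\mathbb E\langle\nabla F(y'_t),\xi_{t-1}\rangle=0$. The cross term is therefore at most $2\alpha\sigma^2$. By (9),

$$\|e\|_T^2\le2(1+\alpha)\sigma^2+\|s\|_T^2\le2(1+\alpha)\sigma^2+2\alpha^2V_2+2\alpha^2\|e\|_T^2 .$$

Solve for $\|e\|_T^2$ and use (6). ∎

**Proof of Theorem 5.** Take $\ell$ and $W$ as in (8). We have $e_{i,1}=0$, and for $t\ge2$,

$$e_{i,t}=\frac1n\sum_{j\ne i}(\xi_{j,t}-\xi_{j,t-1})+\frac1n\sum_{j\ne i}s_{j,t}-C_t(w_{i,t-1}).$$

The triangle inequality gives

$$\|e\|_T\le\sqrt2\,\sigma+\|s\|_T+\beta\sqrt{V_2}.\tag{10}$$

For $\eta\le1/L$, insert the WP-3 bounds from Theorem 1 into (9). This gives $\|s\|_T\le\alpha(3+2\beta)\sqrt{V_2}$, and so $\|e\|_T\le\sqrt2\sigma+3(\alpha+\beta)\sqrt{V_2}$. By (8) and $(p+q)^2\le4p^2+\frac43q^2$,

$$\|e\|_T^2\le8\sigma^2+120\eta^2V_2K .$$

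The first claim follows from (6).

For $\eta\le1/(20L)$, insert instead $\|\tilde g\|_T\le\|g\|_T+\|e\|_T$ and $\|g\|_T\le\|m\|_T+\sigma$ into (9). Then (10) yields

$$\tfrac9{10}\|e\|_T\le\tfrac32\sigma+\beta\sqrt{V_2}+\tfrac1{20}\|m\|_T .$$

Since $\frac9{32}+\frac12+\frac1{400}<\frac{81}{100}$, Cauchy–Schwarz gives $\|e\|_T^2\le8\sigma^2+2\beta^2V_2+\|m\|_T^2$. Apply (5) and (8). The term $\kappa\alpha^2\|m\|_T^2$ is absorbed because $\alpha^2\le1-\alpha$. ∎

## B Discussion of the Model

**The idle first iteration.** For $\kappa=1$, the pseudocode of [1] lists our iterates as $x_0,x_0,x_1,\dots$. Our forms of S2 and S3 hold for this list with unchanged constants. For $T=1$ nothing changes, so let $T\ge2$.

In the proof of Lemma 1, the staleness cost of step $t$ is $\mathbb E[\|v_t-h_t\|^2+2\alpha\langle v_t,\xi_t\rangle]$. It vanishes for $t=1$. For later steps it is at most $\mathcal E$, where $\mathcal E=\alpha^2V_2$ for vanilla SAPipe and $\mathcal E=2V_2(\alpha+\beta)^2+2\alpha\beta\sigma\sqrt{2V_2}$ for DC. Moreover $v_1=h_1$ and $v_2=h_1+c_2$. The bound on $\sum_t\mathbb E\|h_t\|^2$ thus has slack at least

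$$\mathcal E+(1-\alpha)\big(\|h_1\|^2+\mathbb E\|h_1+c_2\|^2\big).$$

Note that $\|h_1\|^2\le V_2$. For vanilla SAPipe, the slack is at least $(\alpha^2+2-2\alpha)\|h_1\|^2$. For DC, we have $\|h_1+c_2\|^2\ge\frac12\|h_1\|^2-2\beta^2V_2$, so it is at least $(2\alpha^2+\frac32-\frac32\alpha)\|h_1\|^2$. Both coefficients are at least 1, which pays for the repeated $x_0$.

**Stored weights.** The weights in memory after iteration $t$ are $x_{t-1}-\eta Q_tg_t$. They lie within $\eta\sqrt{2V_2}$ of $x_t$. Their squared gradient norm is therefore at most $2\|\nabla F(x_t)\|^2+4L^2\eta^2V_2$, and Corollary 1 holds for them too. For $\kappa=1$, this covers the idle iteration in all five variants.

**Masking the update.** One can also read vanilla SAPipe as $x_t=x_{t-1}-\eta(Q_tg'_t+P_tg''_t)$. Here $g'_t$ and $g''_t$ are averaged stochastic gradients at $x_{t-1}$ and $x_{t-2}$, and $P_t$ is drawn afterwards. Suppose, as the proof of S2 does, that both are unbiased given the earlier iterates.

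Then (5) holds with $c=0$ and $v_t=Q_th_t+P_th_{t-1}$, where $h_0=h_1$. Averaging over $P_t$ gives $\mathbb E\|x_t-x_{t-1}\|^2\le\eta^2V_2$. Hence $\|v-h\|_T^2\le\kappa L^2\eta^2V_2$, which is again S2.
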